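# A Sparse Transform Likelihood Ratio Method for Queueing Networks with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present an importance sampling method for overflow probabilities in stable generalized Jackson networks with heavy-tailed service times and unbounded inter-arrival times. Feedback is allowed. The inputs are written as functions of independent exponential variables, and these are drawn from one fixed product density, which does not depend on the routing, the input distributions, the level or the state.

Suppose that the heaviest tails are of Weibull type with shape $a<1$, and that the overflow can be caused by long services, as is the case for the total population when some station has such a tail. We prove that the squared coefficient of variation at level $\gamma$ is at most $\gamma^C\exp(C\gamma^{2a-1})$, for any number of servers per station. The method is thus asymptotically optimal for all $a<1$ and has *polynomial complexity* for $a\le 1/2$. The threshold is sharp: for $a>1/2$, no change of measure that is chosen without knowledge of the inter-arrival distribution is polynomial for all GI/G/1 queues.

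For the total population of single-server networks, the same method has polynomial complexity when the heaviest tail is a log-normal service tail or a Pareto service tail of index above 2.

**Keywords.** Generalized Jackson Networks, Heavy Tail Distributions, Rare Events, Importance Sampling, Likelihood Ratio, Polynomial Complexity

## 1 Introduction

Buffer overflows in queueing networks are usually too rare to be estimated by crude Monte Carlo. In *importance sampling* (IS) the network is simulated under a change of measure that favors overflow, and the output is weighted by a likelihood ratio. For Markovian Jackson networks provably efficient changes of measure are known [16]. They rest on exponential twisting, which is not available when service times have *heavy tails*.

Early methods for heavy tails [1, 20] dealt with sums of independent variables. Kroese and Rubinstein [21] proposed the *transform likelihood ratio* (TLR) method as a tool for general models. It writes each input as a function of an exponential variable and changes the distribution of that variable. They proved polynomial complexity for some static models, including the sum of two Weibull variables; see also [3]. For queues their evidence was numerical. Their last experiment concerns two queues with feedback and Weibull service. It gave stable estimates for shape $a=0.8$ and unsatisfactory ones for $a=0.5$.

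Bassamboo, Juneja and Zeevi [5] later showed that, with regularly varying tails, no i.i.d. change of measure is efficient for level crossing in a busy cycle. Efficient state-dependent methods were found for the single-server queue [8, 9] and for the regularly varying two-server queue [10]. Murthy, Juneja and Blanchet [23] obtained efficient state-independent methods for regularly varying random walks by randomizing the position of the big jump. Chen, Blanchet, Rhee and Zwart [11] treated several big jumps, including fluid networks with regularly varying input over a finite horizon. The black-box sampler of Deo and Murthy [14] covers many distributions, for a fixed number of inputs.

Tail asymptotics are known for the time to empty a subexponential Jackson network [4]. Logarithmic asymptotics are known for multi-server queues [6] and fluid networks [7] with Weibull tails. We know of no earlier estimator that is proved to be efficient for heavy-tailed generalized Jackson networks with arbitrary routing.

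We use the efficiency criteria of [21]. An unbiased estimator $Y$ of $\ell(\gamma)$ has *polynomial complexity* if its squared coefficient of variation (SCV)
$$\kappa^2(\gamma)=\mathrm{Var}(Y)/\ell^2(\gamma)$$
is bounded by a polynomial in $\gamma$. It is *asymptotically optimal* if $\ln \mathbb EY^2/\ln\ell^2(\gamma)\to1$.

Our goal is to show that one simple TLR change of measure meets these criteria for whole networks. It twists the $k$th input of each node with a small probability $w_k$, where $\sum_k w_k<\infty$. We call it the *sparse TLR* method. Its ingredients are familiar: a very heavy level-independent density appears in [1], mixtures with the nominal density in [9, 15], and random jump positions in [23].

The contribution lies in the analysis. For Weibull tails, logarithmic asymptotics are far too coarse to give polynomial complexity, and the most likely overflow scenario may involve several long services of different lengths. We never determine that scenario. Instead we show that, outside a negligible event, each overflow path can be stretched slightly into a schedule of long services which produces overflow when all other inputs are typical. This bounds the likelihood ratio of the path directly in terms of the unknown probability.

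Section 2 describes the model and the method, and Section 3 compares the network with a fluid model. Section 4 contains the main result, for Weibull-type tails and overflows that long services can cause. Section 5 treats Pareto and log-normal tails in single-server networks. Section 6 shows that $a=1/2$ is the exact limit of polynomial complexity for changes of measure that ignore the inter-arrival distribution. The Appendix bounds the length of a busy cycle.

## 2 The Sparse TLR Method

### 2.1 The network

There are $d$ stations. Station $i$ has $c_i$ servers and unlimited waiting room, and serves in order of arrival. We represent the arrivals by a *node* 0 with one server that never idles, so that its service times are the inter-arrival times.

The $k$th service begun at node $i\in\{0,\dots,d\}$ lasts $B_{i,k}>0$. These times are distributed as $B_i$, with finite mean $b_i$. A customer leaving node $i$ goes to station $j$ with probability $p_{ij}$, and otherwise leaves the network. The vector $\boldsymbol p_0=(p_{0j})$ sums to one. All service times and routing decisions are independent, and simultaneous events are processed in a fixed order.

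Let $P=(p_{ij})_{i,j\ge1}$ and $R=I-P^{\mathsf T}$. We assume throughout that

* $P$ has spectral radius less than one;
* the traffic rates $\boldsymbol\alpha=R^{-1}\boldsymbol p_0/b_0$ satisfy $0<\alpha_i<c_i/b_i$;
* the inter-arrival time $B_0$ is unbounded.

Let $\boldsymbol Q(t)$ be the right-continuous vector of station populations, and let $|\cdot|$ be the sum norm. At time 0 a customer enters the empty network. The first *busy cycle* ends at the first arrival after the network has become empty again. Successive cycles are i.i.d. Write $L$ for the length of the first cycle, and $\sigma$ for the number of services begun in it at all nodes.

The *performance function* $S:\mathbb R_+^d\to\mathbb R$ is Lipschitz and satisfies $S(\rho\boldsymbol x)=\rho S(\boldsymbol x)$ for $\rho\ge0$. Examples are $|\boldsymbol x|$, $x_i$, $\max_i x_i$ and $\min_i x_i$. Define
$$\tau=\inf\{t:S(\boldsymbol Q(t))\ge\gamma\},\qquad A=\{\tau<L\},\qquad O=\int_0^L I_{\{S(\boldsymbol Q(t))\ge\gamma\}}\,dt .$$
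We wish to estimate $\ell=\mathbb P(A)$ and $\ell^\circ=\mathbb EO$. The steady-state probability of $\{S(\boldsymbol Q)\ge\gamma\}$ is $\ell^\circ/\mathbb EL$, and its denominator involves no rare event.

Below, $C$ denotes a finite constant that does not depend on $\gamma$ and may change from line to line. Inequalities involving $\gamma$ are meant for all large $\gamma$.

### 2.2 The change of measure

Let $\Lambda_i(x)=-\ln\mathbb P(B_i>x)$ and $H_i(z)=\inf\{x:\Lambda_i(x)\ge z\}$. Following [21], write
$$B_{i,k}=H_i(Z_{i,k}),\qquad Z_{i,k}\sim\mathsf{Exp}(1).$$
Then $B_{i,k}>x$ if and only if $Z_{i,k}>\Lambda_i(x)$. Put
$$g_k(z)=(1-w_k)\,\mathrm e^{-z}+\frac{w_k}{(1+z)^2},\qquad w_k=\frac1{(k+2)\ln^2(k+2)} .\tag{1}$$
Thus with probability $w_k$ we apply the twist $\mathsf{Exp}(1)\to\mathsf{Exp}(\lambda)$ of [21], with $\lambda$ itself drawn from $\mathsf{Exp}(1)$.

**Algorithm 2.1 (Sparse TLR)**

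1. *Simulate the network until time $\min(\tau,L)$, drawing the $Z_{i,k}$ independently from $g_k$. Leave the routing unchanged.*
2. *Let $W$ be the product of $\mathrm e^{-Z_{i,k}}/g_k(Z_{i,k})$ over the services begun so far. Estimate $\ell$ by $Y=I_AW$.*
3. *To estimate $\ell^\circ$, finish the cycle under the nominal distributions and return $Y^\circ=YO$.*

Since $\sum_k w_k<\infty$, the product of the densities (1) is equivalent to the nominal measure. The run therefore terminates almost surely, and both estimators are unbiased. Their second moments are $\mathbb E[W;A]$ and $\mathbb E[WO^2]$, where $\mathbb E$ is the nominal expectation.

Bounding $g_k$ below by one of its two terms, we get for *any* set $J$ of services that appear in $W$
$$W\le C_0\prod_{(i,k)\in J}\frac{(1+Z_{i,k})^2\,\mathrm e^{-Z_{i,k}}}{w_k},\qquad C_0=\prod_{k\ge1}(1-w_k)^{-(d+1)}<\infty .\tag{2}$$
In particular, $W\le C_0$.

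## 3 A Fluid Network with Vacations

We use the reflection map; see [19] and [12, Section 7.2]. For each right-continuous path $\boldsymbol x$ with left limits and $\boldsymbol x(0)\ge0$, there is a unique pair $(\boldsymbol z,\boldsymbol y)$ such that $\boldsymbol z=\boldsymbol x+R\boldsymbol y\ge0$, the path $\boldsymbol y$ is non-decreasing from 0, and $y_i$ increases only when $z_i=0$. This $\boldsymbol y$ is the least non-negative, non-decreasing path with $\boldsymbol x+R\boldsymbol y\ge0$. The map $\Phi:\boldsymbol x\mapsto\boldsymbol z$ is Lipschitz in the supremum norm on $[0,t]$, with a constant that does not depend on $t$.

A *plan* $V$ is a finite collection of bounded time intervals, called *vacations*. Each is attached to a server, and the vacations of one server are disjoint. Let $V_i(t)$ be the total vacation time at node $i$ during $[0,t]$. Put $\varphi_i(t)=(c_it-V_i(t))/b_i$, with $c_0=1$, and $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_d)$. The fluid path from $\boldsymbol q$ is
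$$\boldsymbol z=\Phi(\boldsymbol q+\boldsymbol p_0\varphi_0-R\boldsymbol\varphi).$$
We write $\boldsymbol z_V$ when $\boldsymbol q=0$.

Comparison with the input path stopped at time $t$ gives $|\boldsymbol z(t+u)-\boldsymbol z(t)|\le Cu$, uniformly in the plan. If $\rho V$ is the plan with all times multiplied by $\rho$, then uniqueness gives
$$\boldsymbol z_{\rho V}(\rho t)=\rho\,\boldsymbol z_V(t).\tag{3}$$

The *streams* are the sequences $(B_{i,k}-b_i)_k$ and $(I_{\{k\text{th departure from }i\text{ goes to }j\}}-p_{ij})_k$. Given a finite segment of each stream, their *deviation* is one plus the largest absolute value of a partial sum of a segment. To *delete* a service means to replace its $B_{i,k}$ by 0 in the stream. Let $D_i(s)$ be the number of departures from node $i$ in $(0,s]$.

**Lemma 3.1** Let the network start from any state with $\boldsymbol Q(0)=\boldsymbol q$. Let $V$ be a plan and $\Delta\ge1$. Suppose that one of the following holds.

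(i) For all $s\le t$ and all $i,j$, the work done at node $i$ in $[0,s]$ outside the vacations is within $\Delta$ of $b_iD_i(s)$, and the number of customers sent from $i$ to $j$ in $(0,s]$ is within $\Delta$ of $p_{ij}D_i(s)$.

(ii) The vacations are the actual periods of some chosen services, including any begun before time 0. After the chosen services are deleted, the entries used up to time $t$ have deviation at most $\Delta$.

Then $|\boldsymbol Q(s)-\boldsymbol z(s)|\le C\Delta$ for $s\le t$, where $C$ depends only on the network.

**Proof.** Assume (i). Let $b_iy_i(s)$ be the idle server time at node $i$ in $[0,s]$ outside the vacations, so that $y_0=0$. Then $|D_i-\varphi_i+y_i|\le\Delta/b_i$. By flow balance, the vector of waiting customers, with entries $(Q_i-c_i)^+$, equals
$$\boldsymbol q+\boldsymbol p_0\varphi_0-R\boldsymbol\varphi+\boldsymbol e+R\boldsymbol y,\qquad |\boldsymbol e|\le C\Delta .$$
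Since $y_i$ increases only when nobody waits at station $i$, this vector is $\Phi(\boldsymbol q+\boldsymbol p_0\varphi_0-R\boldsymbol\varphi+\boldsymbol e)$. The Lipschitz property gives the claim.

Assume (ii). Each service that is not chosen lasts at most $2\Delta+b_i$. Suppose that $k$ services have begun at node $i$ in $[0,s]$. The work done outside the vacations is the total length of those not chosen, less the unfinished parts of at most $c_i$ of them. Also $|k-D_i(s)|\le c_i$. So (i) holds with $C\Delta$ in place of $\Delta$. ∎

The *size* of a state is the number of customers plus the sum of the residual service times at all nodes.

**Lemma 3.2** There is a constant $C_*$ with the following property. If the size at time $s$ is at most $m$, and the entries used in $(s,s+u]$ have deviation at most $\Delta$, then the size at time $s+u$ is at most $(C_*m-u)^++C_*\Delta$.

**Proof.** Shift $s$ to 0 and take the residual services as the plan. The plan ends by time $m$, and $\boldsymbol q'=\boldsymbol z(m)$ satisfies $|\boldsymbol q'|\le Cm$. After time $m$ the fluid input has slope $-R\boldsymbol h$, where $h_i=c_i/b_i-\alpha_i>0$.

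For $v_0=Cm$ with $C$ large enough, the path
$$\boldsymbol y(v)=\boldsymbol hv-R^{-1}\boldsymbol q'\min(v/v_0,1)$$
is non-decreasing, and $\boldsymbol q'-R\boldsymbol hv+R\boldsymbol y(v)\ge0$. Minimality yields $R^{-1}\boldsymbol z(m+v)\le R^{-1}\boldsymbol q'(1-v/v_0)^+$. As $R^{-1}\ge I$ entrywise, $\boldsymbol z$ vanishes after time $m+v_0$. Hence $|\boldsymbol z(u)|\le(Cm-u)^+$.

Lemma 3.1(ii) now bounds the number of customers. The old residual times sum to at most $(m-u)^+$, and each new one is at most $2\Delta+b_i$. ∎

The next lemma is proved in the Appendix.

**Lemma 3.3** (i) If $p\ge2$ and $\mathbb EB_i^p<\infty$ for all nodes, then $\mathbb E\sigma^p<\infty$.

(ii) If $0<a<1$ and $\mathbb E\exp(2\varepsilon_0B_i^a)<\infty$ for all nodes and some $\varepsilon_0>0$, then $\mathbb E\exp(\varepsilon\sigma^a)<\infty$ for some $\varepsilon>0$. Moreover, $L$ has moments of all orders.

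Finally we record a standard truncation bound. If $B\ge0$ has mean $b$ and $\bar B=BI_{\{B\le x\}}$, then Taylor's formula gives
$$\mathbb E\,\mathrm e^{\theta(\bar B-b)}\le\exp\big(\theta^2\,\mathbb E[\bar B^2\mathrm e^{|\theta|\bar B}]+|\theta|\,\mathbb EB^2/x\big).\tag{4}$$
For $x\ge1$ this also applies to the routing indicators. In the setting of Lemma 3.3(ii), the expectation $\mathbb E[\bar B^2\mathrm e^{|\theta|\bar B}]$ is bounded uniformly over $x\ge1$ and $|\theta|\le\varepsilon_0x^{a-1}$, because then $|\theta|\bar B\le\varepsilon_0\bar B^a$.

## 4 Networks with Weibull Tails

Fix $0<a<1$. Call node $i$ *heavy* if there are constants $C$ and $x_0>0$ such that
$$C^{-1}(y^a-x^a)\le\Lambda_i(y)-\Lambda_i(x)\le C(y^a-x^a),\qquad x_0\le x\le y.\tag{5}$$
In other words, its failure rate is of exact order $x^{a-1}$. In this section we assume that every node is either heavy or satisfies $\Lambda_i(x)/x^a\to\infty$. The second class contains all light-tailed distributions and all Weibull distributions of larger shape. The hypothesis of Lemma 3.3(ii) then holds for some $\varepsilon_0$.

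Call $S$ *reachable* if $S(\boldsymbol z_V(t))>0$ for some $t$ and some plan $V$ whose vacations are all at heavy nodes.

**Theorem 4.1** Suppose that every node is heavy or satisfies $\Lambda_i(x)/x^a\to\infty$, and that $S$ is reachable. Then $-\ln\ell$ and $-\ln\ell^\circ$ are of exact order $\gamma^a$, and both $Y$ and $Y^\circ$ satisfy
$$\kappa^2(\gamma)\le\gamma^C\exp\big(C\gamma^{2a-1}\big)$$
for large $\gamma$, where $C$ depends on the network and on $S$. Hence both estimators are asymptotically optimal, and for $a\le1/2$ both have polynomial complexity.

**Example 4.1** Let station $i$ be heavy, and send all its servers on vacation during $[0,1]$. The traffic rates of the other stations can only decrease, so their fluid levels stay at 0. The level $z_i$ grows at the positive rate of first visits to $i$. Thus $S$ is reachable whenever it is positive at the $i$th unit vector. This covers the total population, overflow of at least one of $d$ separate buffers, and the queue at any heavy station. In particular it covers the GI/G/$c$ queue with Weibull service times.

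**Example 4.2 (Two queues with feedback)** The network of [21, Section 6.5] has Erlang arrivals, uniform service at the first station and Weibull service at the second. The loads are $1/3$ and $1/2$, and $S$ is the total population. With these loads, Algorithm 2.1 is asymptotically optimal for $a=0.8$ and has polynomial complexity for $a=0.5$.

We first show that the real network can follow any plan, at a cost that is precise up to a polynomial factor. Put $\ell_*=\min(\ell,\ell^\circ)$.

**Lemma 4.1** For all $r$ and $T$ there is a constant $C_1$ such that the following holds for large $\gamma$. Let $V$ have at most $r$ vacations, at heavy nodes $i_j$ and of lengths $x_j\le T\gamma$. If $S(\boldsymbol z_V(t))\ge\gamma+C_1\sqrt\gamma$ for some $t\le T\gamma$, then
$$\ell_*\ge\gamma^{-C_1}\exp\Big(-\sum_j\Lambda_{i_j}(x_j)\Big).$$

**Proof.** We define a measure $\mathbb P^V$ for the network, run over successive cycles. Suppose that a server begins a service during one of its vacations, at a distance $y\ge x_0$ from the end of that vacation. Call this service *special*, and draw its length from the nominal distribution conditioned on $(y,y+1]$. The other, *ordinary*, service times and the routing decisions are read from nominal i.i.d. sequences.

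At most one special service begins in each vacation. In vacation $j$, by (5), the conditioning event has probability
$$\mathrm e^{-\Lambda_{i_j}(y)}\big(1-\mathrm e^{\Lambda_{i_j}(y)-\Lambda_{i_j}(y+1)}\big)\ge\gamma^{-1}\mathrm e^{-\Lambda_{i_j}(x_j)} .$$
Therefore every event $E$ determined by the history up to time $t+1$ satisfies
$$\mathbb P(E)\ge\gamma^{-r}\exp\Big(-\sum_j\Lambda_{i_j}(x_j)\Big)\,\mathbb P^V(E).\tag{6}$$

Let $n=\lceil 2T\gamma\max_i c_i/b_i\rceil$. By Kolmogorov's inequality, with $\mathbb P^V$-probability at least $1/2$ the first $2n$ entries of the ordinary streams and the routing streams have deviation at most $C\sqrt\gamma$. Assume this event.

Fewer than $n$ ordinary services begin at node $i$ by time $t+1$. Otherwise the first $n$ would have total length at least $nb_i-C\sqrt\gamma$ and at most $c_i(t+C\sqrt\gamma)$, which is impossible. So at most $2n$ entries of each stream are used.

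Each vacation contains at most $C\sqrt\gamma+x_0$ units of ordinary work, namely the rest of a service in progress at its start and the work in its last $x_0$ time units. Each special service does at most one unit of work outside the vacations. Thus condition (i) of Lemma 3.1 holds with $\Delta=C\sqrt\gamma$, where $C$ depends on $r$ and $T$.

Since $|\boldsymbol Q(0)|=1$ and $\boldsymbol z_V$ is Lipschitz, we obtain $|\boldsymbol Q(s)-\boldsymbol z_V(t)|\le C\sqrt\gamma$ for $s\in[t,t+1]$. For $C_1$ large, the event
$$E=\{S(\boldsymbol Q)\ge\gamma\text{ on }[t,t+1],\text{ and at most }2n\text{ customers arrive in }[0,t+1]\}$$
therefore has $\mathbb P^V(E)\ge1/2$. On $E$ the interval $[t,t+1]$ lies in the first $2n$ cycles. Hence $\mathbb P(E)\le2n\ell$ and $\mathbb P(E)\le2n\ell^\circ$. Now apply (6). ∎

**Proof of Theorem 4.1.** We shall choose a small $\delta>0$. The constants $K,K_1,\dots,K_5$ do *not* depend on $\delta$, while $C$ may.

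*Step 1: the order of $\ell$ and $\ell^\circ$.* By reachability and (3), we can scale a fixed plan so that $S$ reaches $2\gamma$ along its fluid path. Lemma 4.1 and (5) then give
$$\ell_*\ge\mathrm e^{-K\gamma^a}.\tag{7}$$
Conversely, $A$ implies $\sigma\ge\gamma/C$. Lemma 3.3 gives $\ell\le\exp(-\gamma^a/C)$, and $\ell^\circ\le(\ell\,\mathbb EL^2)^{1/2}$. This proves the first assertion. By the same lemma we can fix $n=\lceil K_1\gamma\rceil$ such that $\mathbb P(\sigma\ge n)\le\mathrm e^{-4K\gamma^a}$.

*Step 2: a good event.* Consider the first $n$ entries of each stream. Call a service among these *long* if it exceeds $\delta\gamma$. Let $\Delta$ be the deviation after the long services are deleted. For a fixed set $J$ of indices $(i,k)$, let $\Delta_J$ be the deviation after the services in $J$ are deleted as well. Note that $\Delta_J$ is independent of $(Z_{i,k})_{(i,k)\in J}$.

Put $\theta=\varepsilon_0(\delta\gamma)^{a-1}$. Bound $\mathrm e^{\theta\Delta_J}$ by a sum over streams, partial sums and signs, and use (4) with $x=\delta\gamma$. Uniformly over sets $J$ of bounded cardinality, this gives
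$$\mathbb E\,\mathrm e^{\theta\Delta_J}\le Cn\,\mathrm e^{Cn\theta^2}\le C\gamma\exp(C\gamma^{2a-1}).\tag{8}$$

On $A\cap\{\sigma<n\}$, let $V$ be the plan formed by the long services begun by time $\tau$. Lemma 3.1(ii) gives
$$S(\boldsymbol z_V(\tau))\ge\gamma-K_2\Delta .\tag{9}$$
Let $G$ be the event that

* (a) $\sigma<n$;
* (b) long services occur only at heavy nodes;
* (c) the variables $Z_{i,k}$ of the long services sum to at most $10K\gamma^a$;
* (d) $\Delta\le\gamma/(2K_2)$.

Each condition fails with probability at most $\mathrm e^{-4K\gamma^a}$. For (a) this is the choice of $n$. For (b) it follows from a union bound and $\Lambda_i(x)/x^a\to\infty$. For (c), Markov's inequality gives the bound
$$\mathrm e^{-5K\gamma^a}\prod_i\big(1+2\mathrm e^{-\Lambda_i(\delta\gamma)/2}\big)^n\le2\mathrm e^{-5K\gamma^a}.$$
For (d) it follows from (8) with $J=\emptyset$, provided that $\varepsilon_0\delta^{a-1}\ge10KK_2$.

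By $W\le C_0$, the Cauchy–Schwarz inequality and (7),
$$\mathbb E[W(1+O^2);A\setminus G]\le C\,\mathbb P(G^c)^{1/2}\le C\ell_*^2 .\tag{10}$$

*Step 3: stretching an overflow path.* Work on $A\cap G$. A long service of length $x$ at node $i$ has $Z_{i,k}=\Lambda_i(x)$. By (c) and (5), the lengths of the long services satisfy $\sum x^a\le K_3\gamma^a$. So there are at most $r=\lceil K_3\delta^{-a}\rceil$ of them, and their total length is at most $K_3^{1/a}\gamma$. The cycle length is at most the sum of the first $n$ inter-arrival times. By (d), therefore, $L$ and all long services are at most $K_4\gamma$.

Let $J$ be the index set of the services in $V$. Let $x_j$ be their lengths and $Z_J$ the sum of their variables $Z_{i,k}$. Take $C_1$ from Lemma 4.1 for $r$ and $T=3K_4$, and put
$$\rho=\frac{\gamma+C_1\sqrt\gamma}{\gamma-K_2\Delta}\le1+\frac{2(C_1\sqrt\gamma+K_2\Delta)}{\gamma}\le3 .$$
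By (3) and (9), Lemma 4.1 applies to the plan $\rho V$ at time $\rho\tau$. By (5), stretching a vacation increases its value of $\Lambda_i$ by at most a fixed multiple of $(\rho-1)x_j^a$. Since $\sum_jx_j^a\le K_3\gamma^a$, we find
$$\ell_*\ge\gamma^{-C}\exp\big(-Z_J-K_5\gamma^{a-1}\Delta-C\gamma^{a-1/2}\big).\tag{11}$$
We now fix $\delta$ so small that $\varepsilon_0\delta^{a-1}\ge\max(10KK_2,\,2K_5)$. This is possible because $a<1$.

*Step 4: the second moment.* On $A\cap G$, inequality (2) gives $W\le\gamma^C\mathrm e^{-Z_J}$. Write $\mathrm e^{-Z_J}=\mathrm e^{Z_J}\mathrm e^{-2Z_J}$ and bound the last factor using the square of (11). Since $\gamma^{a-1/2}\le1+\gamma^{2a-1}$, the result is
$$W\le\gamma^C\exp(C\gamma^{2a-1})\;\ell_*^2\;\mathrm e^{Z_J}\,\mathrm e^{\theta\Delta}.$$

The set $J$ has at most $((d+1)n+1)^r\le\gamma^C$ possible values. On the event that it takes a given value, we have $\Delta=\Delta_J$, and $Z_{i,k}\le10K\gamma^a$ for $(i,k)\in J$. For that fixed value, independence gives
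$$\mathbb E\Big[\mathrm e^{\theta\Delta_J}\prod_{(i,k)\in J}\mathrm e^{Z_{i,k}}I_{\{Z_{i,k}\le10K\gamma^a\}}\Big]=(10K\gamma^a)^{|J|}\;\mathbb E\,\mathrm e^{\theta\Delta_J}.$$
Summing over $J$ and using (8), we conclude that
$$\mathbb E[W;A\cap G]\le\gamma^C\exp(C\gamma^{2a-1})\,\ell_*^2 .$$
On $G$ we have $O\le K_4\gamma$. Together with (10), this proves the bound for both estimators. Asymptotic optimality follows from Step 1, because $2a-1<a$. ∎

**Remark 4.1 (Simulation effort)** A run may be abandoned, with output 0, once $\gamma^2$ services have begun. By Lemma 3.3 the bias is at most $\exp(-\gamma^{2a}/C)$, which by (7) is negligible relative to $\ell_*$. The second moment does not increase. So for $a\le1/2$ the total number of simulated events needed for a fixed relative accuracy is polynomial in $\gamma$. The degree given by our proof may be large, and we have not tried to optimize it.

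**Remark 4.2** Reachability is a real restriction. In Example 4.2 the fluid input to the first station never exceeds its capacity, whatever the second station does. The theorem says nothing about overflow of the first queue alone.

## 5 Networks with Pareto and Log-normal Tails

For Pareto tails $\ell$ decays only polynomially, so a bound $\kappa^2\le\gamma^C$ would be uninformative and we need a sharper one. Put $\bar F(x)=\max_{1\le i\le d}\mathbb P(B_i>x)$ and $\Lambda=-\ln\bar F$.

**Theorem 5.1** Let every station have one server, and let $S(\boldsymbol x)>0$ for all $\boldsymbol x\ne0$. Suppose that $\Lambda$ is finite and slowly varying, that $\mathbb P(B_0>x)=O(\bar F(x))$, and that $\mathbb EB_i^p<\infty$ for all nodes and some $p>2$. Then there are $\delta>0$ and $C$ such that, for large $\gamma$,
$$\ell\ge\bar F(C\gamma)/C,\qquad\mathbb E[W;A]\le C\,\Lambda(\delta\gamma)^2\,\bar F(\delta\gamma)^2 .\tag{12}$$
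Consequently $Y$ is asymptotically optimal. Its SCV is $O(\ln^2\gamma)$ if $\bar F$ is regularly varying, and at most polynomial if $\bar F$ is eventually a log-normal tail.

**Proof.** The consequences follow from (12), because $\Lambda(C\gamma)-\Lambda(\delta\gamma)$ is $o(\Lambda(\gamma))$ in general, $O(1)$ in the regularly varying case, and $O(\ln\gamma)$ in the log-normal case.

*The lower bound.* Fix a station $i$ and consider the network with $B_{i,1}=\infty$. There $D_i\equiv0$, so flow balance and the strong law give $(R^{-1}\boldsymbol Q(t))_i/t\to\alpha_i>0$ almost surely. The first customer visits $i$ with positive probability.

Hence, for a suitable $C$, the following event has probability bounded away from zero: station $i$ begins its first service in the first cycle and before time $C\gamma$, and $S(\boldsymbol Q(C\gamma))\ge\gamma$ in the modified network. This event is independent of the true $B_{i,1}$. Together with $B_{i,1}>C\gamma$ it implies $A$. Maximizing over $i$ gives the bound.

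*Paths with a long service.* Put $x=\delta\gamma$. The event that service $(i,k)$ begins in the first cycle is independent of $Z_{i,k}$ and implies $\sigma\ge k$. Apply (2) with $J=\{(i,k)\}$. The paths on which a service longer than $x$ begins by time $\tau$ contribute at most
$$C_0\sum_{i=0}^d\sum_{k\ge1}\frac{\mathbb P(\sigma\ge k)}{w_k}\int_{\Lambda_i(x)}^\infty(1+z)^2\mathrm e^{-2z}\,dz\le C\Lambda(x)^2\bar F(x)^2$$
to $\mathbb E[W;A]$. The series converges by Lemma 3.3(i), since $p>2$.

*The other paths.* Let $A'$ be the remaining part of $A$. As $W\le C_0$, it suffices to show that $\mathbb P(A')\le C\bar F(x)^2$. For $n=\lceil1/\bar F(x)\rceil$ we have $\mathbb P(\sigma\ge n)\le C\bar F(x)^2$, so we may assume $\sigma<n$.

Take $\delta\le1$. On $A'$ the size before time $\tau$ is at most $K\gamma$, with $K$ independent of $\delta$. Put $u=C_*K\gamma$, and delete all services longer than $x$. A *window* is a block of at most $K'\gamma$ consecutive entries of one stream, starting among its first $n$ entries.

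Suppose that every window has a sum of absolute value at most $\eta\gamma$, where $\eta\le1$. For $K'$ large, independently of $\delta$ and $\eta$, the entries used between times $s=(\tau-u)^+$ and $\tau$ fit in windows, because that many services would take longer than $u$. Apply Lemma 3.2. If $s>0$, its first term vanishes. If $s=0$, the initial size is at most $1+2\delta\gamma$. In both cases
$$|\boldsymbol Q(\tau)|\le C_*(2+2\delta\gamma+\eta\gamma).$$
For a small fixed $\eta$ and all small $\delta$, this contradicts $S(\boldsymbol Q(\tau))\ge\gamma$. So on $A'\cap\{\sigma<n\}$ some window has a sum exceeding $\eta\gamma$ in absolute value.

Use (4) with $\theta=\pm\varepsilon\Lambda(x)/x$. Potter's bound for slowly varying functions gives $\Lambda(x)y/x\le3\Lambda(y/2)+C$ for $y\le x$. Also $B_{i,k}=y$ implies $Z_{i,k}\ge\Lambda(y/2)-C$. Hence $|\theta|\bar B_{i,k}\le3\varepsilon Z_{i,k}+C$. By Hölder's inequality and $p>2$, the expectation $\mathbb E[\bar B^2\mathrm e^{|\theta|\bar B}]$ is bounded for a small $\varepsilon$ that does not depend on $\delta$.

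Since $\gamma\theta^2\to0$, Markov's inequality shows that a given window has a sum exceeding $\eta\gamma$ in absolute value with probability at most $C\bar F(x)^{\varepsilon\eta/\delta}$. The number of windows is at most $Cn\gamma\le C\bar F(x)^{-2}$. Taking $\delta\le\varepsilon\eta/4$ finishes the proof. ∎

## 6 Sharpness of the Threshold $a=1/2$

Asmussen, Klüppelberg and Sigman [2] found that fluctuations of the arrival process begin to affect queue length asymptotics at the tail $\mathrm e^{-\sqrt x}$. We show that the same point marks the end of polynomial complexity for changes of measure that ignore the inter-arrival distribution. The proof is a packing argument of the kind used for minimax lower bounds in statistics.

**Theorem 6.1** Let $1/2<a<1$ and $0<\beta<(2a-1)/4$. For each integer $\gamma$, let $\widetilde{\mathbb P}_\gamma$ be any distribution of the array $(Z_{i,k})$ whose finite-dimensional distributions dominate the nominal ones. Then there is an increasing function $H$, with $2+z\le H(z)\le3+z$, that has the following property. In the GI/G/1 queue with inter-arrival times $H(Z_{0,k})$, service tail $\mathrm e^{-x^a}$ and $S(x)=x$, the likelihood ratio estimator of $\ell$ under $\widetilde{\mathbb P}_\gamma$ satisfies
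$$\kappa^2(\gamma)\ge\exp(\gamma^\beta)\quad\text{for infinitely many }\gamma.$$

These queues are stable and satisfy the assumptions of Theorem 4.1.

**Proof.** Consider first any $H$ with the stated bounds. Let $n=\gamma-1$, $\boldsymbol Z=(Z_{0,1},\dots,Z_{0,n})$, $T=\sum_{k\le n}H(Z_{0,k})$ and $\psi=\mathbb E\,\mathrm e^{-T^a}$.

*Step 1: reduction to the arrival stream.* Overflow requires a customer in the cycle whose sojourn time exceeds the sum of the next $n$ inter-arrival times. By the regenerative formula, $\ell\le C\,\mathbb P(X>T)$, where $X$ is a stationary sojourn time independent of $T$.

For Weibull service times with $a<1$, the tail of $X$ is asymptotic to a constant times the integrated service tail [17]. So $\mathbb P(X>x)\le C(1+x)\mathrm e^{-x^a}$. The variables $1+T$ and $\mathrm e^{-T^a}$ are negatively correlated, and hence $\ell\le C\gamma\psi$.

Define $d\mathbb P^*_H=\mathrm e^{-T^a}d\mathbb P/\psi$. For a Borel set $\mathcal D$, the event $\{\boldsymbol Z\in\mathcal D,\ B_{1,1}>T\}$ implies $A$, is determined at time $\tau$, and has probability $\psi\,\mathbb P_H^*(\boldsymbol Z\in\mathcal D)$. The Cauchy–Schwarz inequality gives
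$$1+\kappa^2(\gamma)\ge\frac{\mathbb P_H^*(\boldsymbol Z\in\mathcal D)^2}{C\gamma^2\,\widetilde{\mathbb P}_\gamma(\boldsymbol Z\in\mathcal D)} .\tag{13}$$

*Step 2: a mixture of exponential twists.* Let $\Theta$ be the positive stable variable with $\mathbb E\,\mathrm e^{-x\Theta}=\mathrm e^{-x^a}$. Let $G_{H,\theta}$ be the distribution function with density proportional to $\mathrm e^{-\theta H(z)-z}$. Under $\mathbb P^*_H$, the vector $\boldsymbol Z$ is an i.i.d. sample from $G_{H,\theta}$, with $\theta$ drawn from
$$\pi(d\theta)=\psi^{-1}\big(\mathbb E\,\mathrm e^{-\theta H(Z_{0,1})}\big)^n\,\mathbb P(\Theta\in d\theta).$$

Jensen's inequality gives $\psi\ge\mathrm e^{-4n^a}$. Put $\theta_0=n^{a-1}/36$. Markov's inequality with $x=36n$ gives $\mathbb P(\Theta\le\theta_0)\le\mathrm e^{\theta_0x-x^a}\le\mathrm e^{-5n^a}$. Also $\pi((1,\infty))\le\mathrm e^{4n^a-2n}$. Thus $\pi([\theta_0,1])\to1$, uniformly in $H$.

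Let $\mathcal D(H)$ be the set of vectors whose empirical distribution function is uniformly within $2n^{-1/2}$ of $G_{H,\theta}$ for some $\theta\in[\theta_0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality [22], an empirical distribution function is within $n^{-1/2}$ of the true one with probability at least $1-2\mathrm e^{-2}>0.7$. Changing $H$ by at most $1/n$ changes $G_{H,\theta}$ by at most $\mathrm e^{2/n}-1$. So for large $n$,
$$\mathbb P^*_{H'}(\boldsymbol Z\in\mathcal D(H))\ge1/2\qquad\text{whenever }\sup|H'-H|\le1/n.\tag{14}$$

*Step 3: construction of $H$.* Fix $\beta'$ with $\beta<\beta'<(2a-1)/4$, and start from $H^{(0)}(z)=2+z$. At stage $s\ge1$ take a large $n=n_s$, and divide $[0,1]$ into $M=\lceil n^{\beta'}\rceil$ equal cells. For $\omega\in\{0,1\}^M$, obtain $H_\omega$ from $H^{(s-1)}$ by adding a symmetric tent on each cell $j$ with $\omega_j=1$. The tents have slopes $\pm2^{-s-1}$ and height $h=2^{-s-2}/M$.

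We claim that the sets $\mathcal D(H_\omega)$ are disjoint when $n$ is large. Otherwise some $G_{H_\omega,\theta}$ and $G_{H_{\omega'},\theta'}$, with $\omega\ne\omega'$ and $\theta,\theta'\in[\theta_0,1]$, are within $4n^{-1/2}$ of each other. Their densities are continuous and bounded below on $[0,4]$ by an absolute constant. By the mean value theorem, each subinterval of $[0,4]$ of length $1/(2M)$ contains a point where the difference of their logarithms satisfies
$$|v+\theta'H_{\omega'}(z)-\theta H_\omega(z)|\le CMn^{-1/2}.$$
Here $v$ does not depend on $z$, and $C$ is absolute.

Take one such point in $[1,2]$ and one in $[3,4]$, where both functions equal $2+z$. This shows that $|v|+|\theta-\theta'|\le CMn^{-1/2}$. Now take such a point in the middle half of a cell where $\omega$ and $\omega'$ differ. This gives $\theta_0h\le CMn^{-1/2}$, that is, $n^{a-1/2}\le C2^sM^2$. Since $2\beta'<a-1/2$, this is false for large $n$, and the claim follows.

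Hence some $\omega$ has $\widetilde{\mathbb P}_{n+1}(\boldsymbol Z\in\mathcal D(H_\omega))\le2^{-M}$. Put $H^{(s)}=H_\omega$. Let the $n_s$ grow so fast that the heights used after stage $s$ sum to at most $1/n_s$. The limit $H$ has slope at least $1/2$ and satisfies the required bounds. By (13) and (14), at $\gamma=n_s+1$ we have
$$1+\kappa^2(\gamma)\ge2^M/(C\gamma^2),$$
which exceeds $1+\exp(\gamma^\beta)$ for large $s$. ∎

**Remark 6.1** Theorem 6.1 does not apply to a change of measure that uses the inter-arrival distribution, whether directly, through the state of the queue, or through a cross-entropy pilot run. We leave open whether such tuning gives a simple method of polynomial complexity for all networks when $1/2<a<1$.

## A The length of a busy cycle

We prove Lemma 3.3. The passage from fluid stability to moment bounds follows the idea of Dai and Meyn [13].

Divide time into stages $j=0,1,\dots$. A stage that starts with size $m_j$ has length $u_j=C_*m_j$ if $m_j>m_*$, and $u_j=u_*$ otherwise. The constants $m_*$ and $u_*\ge C_*m_*$ are chosen below. Let $\nu_j$ be the number of services begun in stage $j$, and let $\Delta_j$ be the deviation of the entries used in it. Lemma 3.2 gives
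$$m_{j+1}\le C_*\Delta_j .\tag{15}$$
Let $\mathbb E_j$ denote expectation given the history at the start of stage $j$. Under it, the unused entries are independent and have their nominal distributions. If $\Gamma$ is the first stage in which the network becomes empty, then $\sigma\le2+\sum_{j\le\Gamma}\nu_j$.

**Part (i).** The number of services begun by one server is dominated by a renewal counting variable, so $\mathbb E_j\nu_j^p\le Cu_j^p$. The number of entries used from a stream is a stopping time for that stream, given the independent other inputs.

For a centered random walk $\Sigma_k$ with finite $p$th moments, $p\ge2$, and a stopping time $\nu$, one has
$$\mathbb E\max_{k\le\nu}|\Sigma_k|^p\le C\,\mathbb E\nu^{p/2};$$
see [18, Section 1.5] together with Doob's inequality. Thus $\mathbb E_jm_{j+1}^p\le Cu_j^{p/2}$ by (15). Choose $m_*$ so that $\mathbb E_jm_{j+1}^p\le m_j^p/2$ whenever $m_j>m_*$.

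For $u_*$ large, the network empties within time $u_*$ with probability at least some $\pi_0>0$, from every state of size at most $m_*$. Indeed, it suffices that three things happen:

* the customers present, and the next arrival, follow fixed shortest routes to the exit;
* their new service times at each station $i$ are at most $2b_i$;
* the following inter-arrival time exceeds $u_*$.

The last has positive probability because $B_0$ is unbounded.

Put $f(m)=m^p+M$ with $M$ large. For $m_j>m_*$ we have $\mathbb E_jf(m_{j+1})\le m_j^p/2+M$. For $m_j\le m_*$ we have
$$\mathbb E_j[f(m_{j+1});\Gamma>j]\le C+(1-\pi_0)M\le(1-\pi_0/2)M.$$
Both bounds are at most $\chi f(m_j)$ for some constant $\chi<1$. Therefore
$$\mathbb E[f(m_j);\Gamma\ge j]\le C\chi^j .\tag{16}$$
It follows that $\mathbb E[\nu_j^p;\Gamma\ge j]\le C\chi^j$, and Minkowski's inequality gives $\mathbb E\sigma^p<\infty$.

**Part (ii).** Use the stages constructed for $p=2$. By (16), $\Gamma$ has a geometric tail.

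For $\eta>0$, let $\Xi$ be the largest value of $|\Sigma_k|-\eta k$ over all streams and all $k\ge0$, where $\Sigma_k$ is the $k$th partial sum. Let $y\ge1$ and $x=y+\eta k$. Truncate at $x$ and use (4) with $|\theta|=\varepsilon x^{a-1}$, where $\varepsilon$ is small depending on $\eta$. Since $k\le x/\eta$, we get
$$\mathbb P(|\Sigma_k|>x)\le k\max_i\mathbb P(B_i>x)+C\mathrm e^{-\varepsilon x^a/2}.$$
Summing over $k$ shows that $\mathbb E\exp(\varepsilon'\Xi^a)<\infty$ for some $\varepsilon'>0$.

Put $\xi_j=1+(\Delta_j-\eta\nu_j)^+$. This variable is known at the end of stage $j$. Given the history at the start of the stage, it is stochastically dominated by $C+\Xi$.

If $k$ services begin at node $i$ in stage $j$, their total length lies between $kb_i-\Delta_j$ and $c_i(u_j+2\Delta_j+b_i)$. So $\nu_j\le C(u_j+\Delta_j)$, with $C$ independent of $\eta$. For $\eta$ small, this and (15) give
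$$\nu_j\le C(m_j+\xi_j),\qquad m_{j+1}\le m_j/2+C\xi_j .$$
Summing over the stages yields $\sigma\le C(m_0+\sum_{j\le\Gamma}\xi_j)$.

The function $x^a$ is subadditive. By the Cauchy–Schwarz inequality and successive conditioning,
$$\mathbb E\,\mathrm e^{\varepsilon\sigma^a}\le\big(\mathbb E\,\mathrm e^{C\varepsilon m_0^a}\big)^{1/2}\sum_{j\ge0}\mathbb P(\Gamma=j)^{1/2}\,\big(\mathbb E\,\mathrm e^{C\varepsilon(C+\Xi)^a}\big)^{(j+1)/2}.$$
The last expectation tends to 1 as $\varepsilon\to0$, so the right-hand side is finite for small $\varepsilon$.

Finally, $L$ is a sum of at most $\sigma$ inter-arrival times. By Minkowski's and Hölder's inequalities, $\|L\|_p\le\|B_0\|_{2p}\sum_k\mathbb P(\sigma\ge k)^{1/(2p)}<\infty$ for every $p\ge1$. ∎
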